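# How Far Trivariate Reduction Extends: Coverage Limits for Poisson Random Vectors in High Dimensions

Claude

*Autonomous unpublished manuscript*

The trivariate reduction extension (TREx) of Shin and Pasupathy attains every feasible correlation between two Poisson random variables. It adds independent shocks that are driven by common or antithetic random numbers. We determine how far this construction extends to $d$ dimensions, allowing any finite number of shocks with arbitrary means and signs. For a common marginal mean $\lambda$ between a large constant and a small multiple of $d^2$, the fraction of feasible correlation matrices attained is $\exp(-\Theta(\min\{d^2,d^3/\lambda\}))$. The normal-to-anything (NORTA) procedure attains a fraction of at least $\frac12\exp(-O(d^2/\lambda))$. For large $d$ and $0<\delta\le 1/2$, the means needed to attain all correlation matrices with least eigenvalue at least $\delta$ are of order $d^2/\delta$, and at that order $2d$ shocks suffice. For fixed $\delta$, randomizing the parameters lowers the order to $d\log d$ and no further, whereas order $d$ suffices for NORTA.

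*Key words:* simulation; random vector generation; multivariate Poisson distribution; correlation matrix; lower bounds

## 1. Introduction

Given means $\lambda_1,\dots,\lambda_d>0$ and a correlation matrix $R$, we wish to generate a random vector that has Poisson marginals with these means and correlation matrix exactly $R$. For $d=2$, the TREx algorithm of Shin and Pasupathy (2010) solves every feasible instance, with a preprocessing phase much faster than that of NORTA. In their concluding remarks, Shin and Pasupathy ask how the algorithm should be extended to higher dimensions. They observe that treating the $d(d-1)/2$ pairs separately wastes computation and may lose coverage.

In this paper, we study the best coverage available to any extension that adds independent components driven by common and antithetic random numbers. We use two measures: (i) the fraction, by volume, of the feasible correlation matrices that can be attained; and (ii) the size of the means needed to attain every correlation matrix whose eigenvalues are at least $\delta$. The first is the $d$-dimensional form of Shin and Pasupathy's coverage measure.

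The obstruction is the skewness of the Poisson distribution. An antithetic pairing reverses the linear part of a shock but not its skewed part. The skewed parts therefore accumulate in the total count, and the variance of that total limits how many shocks can act substantially on many coordinates. A typical correlation matrix needs on the order of $d$ such shocks.

### 1.1. Existing Solutions

**1.1.1. Shock Constructions.** Trivariate reduction (Mardia 1970) and common-shock models (Lindskog and McNeil 2003) add one Poisson variable to several coordinates, and so produce only nonnegative correlations. TREx replaces the shared variable by a comonotonic or countermonotonic pair. Statistical models of this kind are developed by Genest et al. (2018), Schulz (2018), and, in $d$ dimensions, Schulz et al. (2021). Chiu et al. (2017) instead take mixtures of the $2^{d-1}$ vectors that consist of a single shock. Our lower bounds cover all such sums, and a separate bound covers their mixtures. We know of no earlier coverage bounds for the full class.

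**1.1.2. NORTA.** NORTA (Cario and Nelson 1997) transforms each coordinate of a correlated normal vector. It can fail on feasible matrices, and for uniform marginals Ghosh and Henderson (2003) report that failure becomes typical as the dimension grows. This makes a multivariate TREx a natural alternative to consider.

**1.1.3. Related Techniques.** We borrow several ideas. Gaussian width has been used to show that sparse factorizations approximate the semidefinite cone poorly (Song and Parrilo 2021; see Blekherman et al. 2020 for related bounds). Testing bounded vectors against a dense subset of a sphere comes from work on the Grothendieck constant of the complete graph (Kashin and Szarek 2003, Alon et al. 2006, Wu and Yang 2026). Reduction to logarithmic rank appears in Briët et al. (2014), and the entrywise sine transform is due to Krivine (1979). The main new ingredient is Proposition 3, which converts skewness into a constraint on factorizations.

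### 1.2. Contributions

1. For equal means $\lambda$ between a large constant and a small multiple of $d^2$, we determine the logarithm of the best possible coverage up to a constant factor (Theorem 1).
2. For large $d$ and $0<\delta\le1/2$, we show that measure (ii) has order $d^2/\delta$. At that order, $2d$ shocks suffice (Theorem 2).
3. For large $d$, we construct a matrix with condition number at most 3 that NORTA attains once the common mean exceeds an absolute constant. No sum of shocks attains it until that mean is of order $d^2$ (Proposition 1 and Theorem 2).
4. For fixed $\delta\in(0,1/2]$ and large $d$, we show that measure (ii) has order $d\log d$ when the shock parameters may be randomized (Theorem 3).

### 1.3. Organization

Section 2 states the results, and §3 develops the estimates for a single shock. Sections 4 and 5 treat measure (ii), without and with randomization. Section 6 treats measure (i), and §7 concludes.

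## 2. Structure of the Attainable Region

Let $F_a$ be the Poisson cdf with mean $a$, and let $\Phi$ be the standard normal cdf. Put $N_a(z)=F_a^{-1}(\Phi(z))$, with $N_0=0$. Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normal variables. Replacing $Z$ by $-Z$ replaces the random number $U=\Phi(Z)$ by $1-U$.

**Definition 1.** A *TREx vector* with means $\lambda_1,\dots,\lambda_d$ is a vector of the form
$$X_i=\sum_{s=1}^S N_{a_{is}}(\sigma_{is}Z_s),\qquad i=1,\dots,d,\tag{1}$$
where $S$ is finite, $a_{is}\ge0$, $\sigma_{is}=\pm1$, and $\sum_s a_{is}=\lambda_i$. The terms with a given index $s$ form a *shock*.

Bivariate TREx has three shocks, two of which act on a single coordinate. Definition 1 also includes every vector with Poisson marginals of the form $X_i=\sum_{s\le S}g_{is}(U_s)$, where the $U_s$ are independent random numbers and the $g_{is}$ are monotone. This follows from Raikov's theorem that independent summands of a Poisson variable are shifted, possibly degenerate, Poisson variables (Lukacs 1970).

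Single-coordinate shocks increase the means without changing any covariance between distinct coordinates. We call this *topping up*.

Let $d\ge2$. We regard the set $\mathcal E$ of $d\times d$ correlation matrices as a subset of $\mathbb R^D$, where $D=d(d-1)/2$. Let $\mathcal E(\delta)$ consist of those with least eigenvalue at least $\delta$. For given means, define the following subsets of $\mathcal E$:

- $\mathcal F$, the *feasible* matrices, attained by some vector with the given Poisson marginals;
- $\mathcal T$, the matrices attained by TREx vectors;
- $\mathcal G$, the matrices attained by NORTA vectors $(N_{\lambda_i}(Z_i'))_i$, where $Z'$ is jointly normal with standard marginals.

Choosing the parameters in (1) at random, with the means held fixed, attains exactly the convex hull $\operatorname{conv}\mathcal T$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants $d_0$ and $\lambda_0\ge1$ are also absolute, as is the constant $\kappa\ge1$ of Proposition 2. We first record a benchmark.

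**Proposition 1.** *If $R\in\mathcal E$ is positive definite and every mean is at least $4\kappa$ times the condition number of $R$, then $R\in\mathcal G$. In particular, $\mathcal E(\delta)\subseteq\mathcal G$ if every mean is at least $4\kappa d/\delta$.*

**Theorem 1.** *Suppose all means equal $\lambda$, where $\lambda_0\le\lambda\le cd^2$. Let $m=\min\{d^2,d^3/\lambda\}$. Then*
$$e^{-Cm}\le\frac{\operatorname{vol}\mathcal T}{\operatorname{vol}\mathcal F}\le e^{-cm},\qquad\text{whereas}\qquad\frac{\operatorname{vol}\mathcal G}{\operatorname{vol}\mathcal F}\ge\tfrac12e^{-Cd^2/\lambda}.$$

For example, take $\lambda$ to be a small fixed multiple of $d^2$. NORTA then covers a fraction bounded away from zero, while all TREx vectors together cover a fraction $e^{-\Theta(d)}$.

**Theorem 2.** *Let $0<\delta\le1/2$.*

(i) *If every mean is at least $\kappa d^2/\delta$, then each matrix in $\mathcal E(\delta)$ is attained by a TREx vector with at most $2d$ shocks.*

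(ii) *If $d\ge d_0$, there is a matrix in $\mathcal E(\delta)$ that lies outside $\mathcal T$ for every common mean $\lambda\le cd^2/\delta$.*

(iii) *If $d\ge d_0$, there is a correlation matrix with spectrum in $[1/2,3/2]$ that lies outside $\mathcal T$ for every common mean $\lambda\le cd^2$.*

**Theorem 3.** *Let $0<\delta\le1/2$.*

(i) *If every mean is at least $C\delta^{-3}d\log d$, then $\mathcal E(\delta)\subseteq\operatorname{conv}\mathcal T$.*

(ii) *If $d\ge d_0$, there is a matrix in $\mathcal E(\delta)$ that lies outside $\operatorname{conv}\mathcal T$ for every common mean $\lambda\le c\delta^{-1}d\log d$.*

These failures are not explained by infeasibility. By Proposition 1, all three examples are feasible once $\lambda\ge4\kappa d/\delta$, and the example in Theorem 2(iii) is feasible once $\lambda\ge12\kappa$.

In the proofs, $|x|$ is a Euclidean or Hilbert norm, $\|M\|$ is the operator norm, $\langle M,R\rangle=\operatorname{tr}(M^{\mathsf T}R)$, and $\mathbf 1$ is the all-ones vector. For symmetric $M$, put
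$$\|M\|_{(k)}=\max\{|x^{\mathsf T}Mx|:\ |x|=1,\ x\text{ has at most }k\text{ nonzero entries}\}.$$

We use two standard facts (Vershynin 2018). The unit ball or sphere of an $n$-dimensional normed space has an $\epsilon$-net with at most $(1+2/\epsilon)^n$ points. Also, if each of $J$ random variables satisfies $\mathrm Ee^{tY}\le e^{vt^2/2}$ for all $t$, their expected maximum is at most $\sqrt{2v\log J}$.

## 3. Shocks—Basic Estimates

Write
$$\xi_a(z)=N_a(z)-a,\qquad b(a)=\mathrm E[Z\xi_a(Z)],\qquad\eta_a(z)=\xi_a(z)-b(a)z.$$
The remainder $\eta_a(Z)$ has mean zero and is uncorrelated with $Z$. Define $z_p$ by $\Pr(Z>z_p)=p$.

### 3.1. Size and Skewness of the Remainder

Part (i) below is a known type of Wasserstein bound (see Rio 2009). We include a proof because the same estimate gives part (iii).

**Proposition 2.** *There are absolute constants $\kappa\ge1$ and $p_0\in(0,1/4]$ for which the following hold.*

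(i) *$\mathrm E\,\eta_a(Z)^2=a-b(a)^2\le\kappa$ for all $a\ge0$.*

(ii) *The map $a\mapsto N_a(Z)$ is continuous in $L^2$, and $b$ is an increasing homeomorphism of $[0,\infty)$.*

(iii) *$\mathrm E[\xi_a(Z);\,|Z|>z_p]\ge\frac14\min(a,p)$ for all $a\ge0$ and $0<p\le p_0$.*

**Proof.** For $t\ge0$, let $\psi(t)=\operatorname{sign}(t-1)\sqrt{2(t\log t-t+1)}$. The Poisson form of the Zubkov–Serov inequalities (Zubkov and Serov 2013, Short 2013) states that, for $a>0$ and $j=0,1,\dots$,
$$\Phi\big(\sqrt a\,\psi(j/a)\big)\le F_a(j)\le\Phi\big(\sqrt a\,\psi((j+1)/a)\big).$$
Let $q=\psi^{-1}$, extended by zero to the left of $-\sqrt2$. Inverting these inequalities gives $|N_a(z)-a\,q(z/\sqrt a)|\le1$.

Put $\omega(s)=q(s)-1-s$. The second derivative of $t\log t-t+1$ is $1/t$, so $\psi(t)<t-1$ for $t\ne1$. Hence $\omega(s)>0$ for $s\ne0$. Near zero, $\omega(s)=s^2/6+O(|s|^3)$. As $|s|\to\infty$, we have $\omega(s)\to\infty$ and $\omega(s)=O(s^2)$. Thus $c_0\min(s^2,1)\le\omega(s)\le Cs^2$ for some $c_0>0$, and
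$$c_0\min(z^2,a)-1\le\xi_a(z)-\sqrt a\,z\le Cz^2+1.\tag{2}$$
Since $b(a)Z$ is the orthogonal projection of $\xi_a(Z)$ onto the span of $Z$, part (i) follows.

For $a\le a'$ we have $0\le N_a\le N_{a'}$. Therefore $\mathrm E(N_{a'}(Z)-N_a(Z))^2\le(a'+a'^2)-(a+a^2)$, which proves continuity. For $a>0$, the number $b(a)$ is positive and is the largest covariance between a Poisson$(a)$ variable and a standard normal variable (Whitt 1976). Pairing $N_a(Z_1)+N_{a'}(Z_2)$ with the standardized version of $b(a)Z_1+b(a')Z_2$ gives
$$b(a+a')^2\ge b(a)^2+b(a')^2.$$
So $b$ is strictly increasing and unbounded, which proves (ii).

For (iii), let $A=2/c_0$. If $a\ge A$ and $z\ge\sqrt A$, then (2) gives $\xi_a(z)+\xi_a(-z)\ge2$. If $1/4\le a\le A$, then
$$\xi_a(z)+\xi_a(-z)\ge N_{1/4}(z)-2A,$$
which is at least 1 once $z$ exceeds an absolute constant. For small enough $p_0$, the expectation in (iii) is therefore at least $p$ whenever $a\ge1/4$. For $a<1/4$, it is at least
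$$\min(p,1-e^{-a})-2ap\ge\left(\tfrac78-\tfrac12\right)\min(a,p).\qquad\square$$

**Proof of Proposition 1.** Let $\delta$ be the least eigenvalue of $R$, and put $\tau=\kappa/\min_i\lambda_i$. By hypothesis $4\tau\|R\|\le\delta$, so $\tau\le\delta/4\le1/4$. Put $\beta_i=b(\lambda_i)/\sqrt{\lambda_i}$, so that $1-\tau\le\beta_i^2\le1$.

Let $f_{ij}(\rho)$ be the Poisson correlation produced by normal correlation $\rho$. The remainders contain only Hermite polynomials of degree at least two. Mehler's formula therefore shows that $f_{ij}$ is continuous and that
$$|f_{ij}(\rho)-\beta_i\beta_j\rho|\le\tau\rho^2.$$
In particular, $f_{ij}(\rho)/\rho\ge1-2\tau$ for $\rho\ne0$. For $i\ne j$ we have $|R_{ij}|\le1-\delta$, so the equation $f_{ij}(\rho_{ij})=R_{ij}$ has a solution, and $|\rho_{ij}|\le2|R_{ij}|$.

Set $\rho_{ii}=1$. The absolute row sums of $R-(\beta_i\beta_j\rho_{ij})$ are at most
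$$4\tau\sum_jR_{ij}^2=4\tau(R^2)_{ii}\le4\tau\|R\|\le\delta.$$
Hence $(\beta_i\beta_j\rho_{ij})$ is positive semidefinite, and so is $(\rho_{ij})$. The last assertion follows from $\|R\|\le d$. $\square$

### 3.2. A Constraint on Every TREx Vector

The next proposition splits an attainable matrix into a part of limited rank and a part generated by nearly sparse vectors. The number of shocks does not enter the bound.

**Proposition 3.** *Suppose all means equal $\lambda$ and $R\in\mathcal T$. Fix an integer $1\le k\le d$, and put*
$$\gamma=C_1\frac{\mathbf 1^{\mathsf T}R\mathbf 1}{k^2},\qquad C_1=\frac{32\kappa}{p_0}.$$
*There are vectors $w_1,\dots,w_W\in[-1,1]^d$, with $W\le\gamma\lambda$ and $\sum_sw_sw_s^{\mathsf T}\preceq R$, such that every symmetric matrix $M$ satisfies*
$$\langle M,R\rangle\le\sum_{s=1}^Ww_s^{\mathsf T}Mw_s+d\|M\|_{(k)}+d\|M\|(2\sqrt\gamma+\gamma).\tag{3}$$

**Proof.** Let $\xi^s=(\xi_{a_{is}}(\sigma_{is}Z_s))_i$ be the centered $s$th shock. Let $\alpha_s$ be the $k$th largest of $a_{1s},\dots,a_{ds}$.

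Suppose $\alpha_s>0$, and put $p=\min(\alpha_s,p_0)$. The event $|Z_s|>z_p$ is unchanged when $Z_s$ changes sign, so Proposition 2(iii) applies to each coordinate, whatever its sign. Every coordinate contributes a nonnegative amount, and at least $k$ of them contribute $p/4$ or more. Thus
$$\mathrm E[\mathbf 1^{\mathsf T}\xi^s;\,|Z_s|>z_p]\ge kp/4.$$
The event has probability $2p$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}(\mathbf 1^{\mathsf T}\xi^s)\ge\frac{k^2p}{32}\ge\frac{k^2p_0}{32}\min(\alpha_s,1).$$
The variances of all the shock totals sum to $\lambda\mathbf 1^{\mathsf T}R\mathbf 1$. Therefore
$$\kappa\sum_s\min(\alpha_s,1)\le\gamma\lambda.\tag{4}$$

Call a shock *wide* if $\alpha_s\ge1$. By (4), the number $W$ of wide shocks is at most $\gamma\lambda$. List them first. For a wide shock, put
$$w_s=\big(\sigma_{is}b(a_{is})/\sqrt\lambda\big)_i\in[-1,1]^d,\qquad x^s=0,\qquad y^s=\xi^s-\sqrt\lambda\,w_sZ_s.$$
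Then $y^s$ is uncorrelated with $Z_s$, and $\mathrm E|y^s|^2\le\kappa d$.

For any other shock, let $x^s$ agree with $\xi^s$ on $k$ coordinates having the largest means, and let it vanish elsewhere. Put $y^s=\xi^s-x^s$. Then $\mathrm E|y^s|^2\le d\alpha_s$.

Independence of the shocks gives
$$\lambda\Big(R-\sum_{s\le W}w_sw_s^{\mathsf T}\Big)=\sum_s\mathrm E\,(x^s+y^s)(x^s+y^s)^{\mathsf T}\succeq0.$$
Here $\sum_s\mathrm E|x^s|^2\le d\lambda$, and (4) gives $\sum_s\mathrm E|y^s|^2\le\gamma d\lambda$. Finally,
$$(x^s+y^s)^{\mathsf T}M(x^s+y^s)\le\|M\|_{(k)}|x^s|^2+\|M\|\big(2|x^s||y^s|+|y^s|^2\big).$$
Take expectations, sum over $s$, and apply the Cauchy–Schwarz inequality to the cross terms to obtain (3). $\square$

We will apply (3) with random test matrices, using the following standard estimate.

**Proposition 4.** *Let $G$ be a symmetric $n\times n$ matrix with zero diagonal. Suppose its entries above the diagonal are independent standard normal variables, or independent fair signs. Then, for $1\le k\le n$,*
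$$\mathrm E\|G\|_{(k)}\le C\sqrt{k\log(en/k)}.$$
*In particular, $\mathrm E\|G\|\le C\sqrt n$.*

**Proof.** For a unit vector $x$, we have $\mathrm Ee^{t\,x^{\mathsf T}Gx}\le e^{t^2}$. Choose a $1/4$-net of the unit sphere on each support of size $k$. The union of these nets has at most $(9en/k)^k$ points, and $\|G\|_{(k)}$ is at most twice the maximum of $|x^{\mathsf T}Gx|$ over it. $\square$

## 4. The Means Required by TREx (Proof of Theorem 2)

### 4.1. A Construction with $2d$ Shocks

For real $x$, let $a(x)=b^{-1}(|x|)$. Define $e_x\in L^2(\Phi)$ by
$$N_{a(x)}(\operatorname{sign}(x)z)=a(x)+xz+e_x(z).$$
By Proposition 2, $e_x$ is orthogonal to $1$ and $z$ and depends continuously on $x$. Moreover, $|e_x|^2\le\kappa$ and $a(x)\le x^2+\kappa$.

For a $d\times K$ matrix $B$ with rows $B_i$, define the TREx vector
$$X_i(B)=\sum_{s=1}^KN_{a(B_{is})}(\operatorname{sign}(B_{is})Z_s).$$
It satisfies
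$$\mathrm EX_i(B)\le|B_i|^2+\kappa K,\qquad\operatorname{Cov}X(B)=BB^{\mathsf T}+H(B),\tag{5}$$
where $H_{ij}(B)=\sum_s\langle e_{B_{is}},e_{B_{js}}\rangle$. In particular, $|H_{ij}(B)|\le\kappa K$.

**Proof of Theorem 2(i).** The target covariance matrix $\Sigma=(\sqrt{\lambda_i\lambda_j}R_{ij})$ satisfies $\Sigma\succeq\kappa d^2I$. Consider the cube of symmetric zero-diagonal matrices $\Delta$ with $|\Delta_{ij}|\le\kappa d$. On this cube $\|\Delta\|\le\kappa d(d-1)$, so
$$B(\Delta)=(\Sigma-\kappa dI-\Delta)^{1/2}$$
is well defined and continuous.

The map sending $\Delta$ to the off-diagonal part of $H(B(\Delta))$ takes the cube continuously into itself. By Brouwer's theorem, it has a fixed point. At that point, (5) shows that $X(B(\Delta))$ has covariances $\Sigma_{ij}$ for $i\ne j$ and means at most $\lambda_i$. Topping up uses at most $d$ further shocks. $\square$

### 4.2. Matrices That Require Large Means

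**Proof of Theorem 2(ii) and (iii).** A subvector of a TREx vector is a TREx vector. We may therefore assume $d=2n$, and append an uncorrelated coordinate to the examples when $d$ is odd.

Let $\epsilon\in(0,1/2)$ be a constant to be chosen, and put $\theta=\sqrt{\epsilon\log(e/\epsilon)}$ and $k=\lceil\epsilon n\rceil$. For large $n$, Proposition 4 and Markov's inequality provide a symmetric zero-diagonal sign matrix $G$ with
$$\|G\|\le C\sqrt n,\qquad\|G\|_{(k)}\le C\theta\sqrt n.$$
Put $A=I+G/\|G\|$, and define
$$M=\begin{pmatrix}G&-G\\-G&G\end{pmatrix},\qquad R_\delta=\delta I+(1-\delta)\begin{pmatrix}A&-A\\-A&A\end{pmatrix},\qquad R_*=I+\frac{M}{2\|M\|}.$$
Then $R_\delta\in\mathcal E(\delta)$, and $R_*$ has spectrum in $[1/2,3/2]$. Also, $\mathbf 1^{\mathsf T}R_\delta\mathbf 1=\delta d$ and $\mathbf 1^{\mathsf T}R_*\mathbf 1=d$.

The quadratic form of $M$ at $(x,x')$ equals that of $G$ at $x-x'$. Hence $\|M\|=2\|G\|$ and $\|M\|_{(k)}\le2\|G\|_{(k)}$. For either choice $R\in\{R_\delta,R_*\}$, we have $\|R\|\le4$ and
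$$\langle M,R\rangle\ge n(n-1)/\|G\|\ge cd^{3/2}.$$

Suppose $R\in\mathcal T$, and apply Proposition 3. Since $w_sw_s^{\mathsf T}\preceq R$, each $|w_s|^2\le4$. Dividing (3) by $d^{3/2}$ gives
$$1\le C\left(\frac{\gamma\lambda}{d}+\theta+2\sqrt\gamma+\gamma\right),$$
where $C$ does not depend on $\epsilon$. Fix $\epsilon$ so that $C\theta\le1/4$. Since $\gamma\le4C_1/(\epsilon^2d)$, we have $C(2\sqrt\gamma+\gamma)\le1/4$ for large $d$. Thus $\gamma\lambda\ge cd$, and so
$$\lambda\ge\frac{cd^3}{\mathbf 1^{\mathsf T}R\mathbf 1}.$$
This gives (ii) for $R_\delta$ and (iii) for $R_*$. $\square$

## 5. Randomized TREx (Proof of Theorem 3)

### 5.1. Algorithm Listing

The construction in §4.1 requires a fixed point. Algorithm 1 uses more shocks, but it needs only one-dimensional root finding. Step 2 is a bivariate TREx problem.

**Algorithm 1 (Factor shocks with pairwise correction)**

**Require:** means $\lambda_i$, a symmetric matrix $R$ with unit diagonal, and a $d\times K$ matrix $B$.

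1. Form the shocks of $X(\widetilde B)$, where $\widetilde B_i=\sqrt{\lambda_i}B_i$.
2. For each $i<j$, add a common or antithetic shock on $\{i,j\}$ with means $t\lambda_i$ and $t\lambda_j$. Choose the sign and the least $t\ge0$ that make the total covariance equal to $\sqrt{\lambda_i\lambda_j}R_{ij}$.
3. Top up each mean to $\lambda_i$, and return the sum of all shocks.

**Proposition 5.** *Let $\lambda=\min_i\lambda_i$. Algorithm 1 succeeds, so that $R\in\mathcal T$, if for every $i$*
$$|B_i|^2+\sum_{j\ne i}|R_{ij}-(BB^{\mathsf T})_{ij}|+\frac{\kappa d(K+2)}{\lambda}\le1.\tag{6}$$

**Proof.** By (5), Step 1 uses at most the fraction $|B_i|^2+\kappa K/\lambda$ of the mean $\lambda_i$. It leaves a covariance $\sqrt{\lambda_i\lambda_j}\,x_{ij}$ to be supplied, where
$$|x_{ij}|\le|R_{ij}-(BB^{\mathsf T})_{ij}|+\kappa K/\lambda.$$
The covariance of the shock in Step 2 is continuous in $t$, vanishes at $t=0$, and has the chosen sign. For $t\ge\kappa/\lambda$, its magnitude is at least
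$$b(t\lambda_i)b(t\lambda_j)-\kappa\ge\sqrt{\lambda_i\lambda_j}\,(t-2\kappa/\lambda).$$
So a solution $t\le|x_{ij}|+2\kappa/\lambda$ exists. Summing over $j$ and using (6) shows that Steps 1 and 2 use at most the whole of $\lambda_i$. $\square$

In particular, $B=(R-\delta I)^{1/2}$ handles every $R\in\mathcal E(\delta)$ once $\lambda\ge2\kappa d^2/\delta$. By Theorem 2(ii), this order is optimal for large $d$.

**Proof of Theorem 3(i).** Let $R\in\mathcal E(\delta)$. Put $A=R-\delta I$, $K=\lceil256\delta^{-2}\log d\rceil$, and $L=d^4$. Draw $d\times K$ matrices $B^1,\dots,B^L$ whose columns are independent centered normal vectors with covariance $A/K$. Let $\bar A$ be the average of the matrices $B^l(B^l)^{\mathsf T}$.

The bound $\Pr(\chi_K^2/K>1+\delta/2)\le e^{-K\delta^2/32}\le d^{-8}$ shows that all rows satisfy $|B_i^l|^2\le1-\delta/2$, except with probability at most $d^{-3}$. Each entry of $\bar A$ has variance at most $2/(KL)$. By Chebyshev's inequality, all entries of $\bar A-A$ have magnitude at most $\delta/(4d)$, except with probability at most $32/(\delta^2K)<1/4$. Fix an outcome with both properties.

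Let $R^l$ have unit diagonal and agree off the diagonal with $B^l(B^l)^{\mathsf T}+A-\bar A$. The matrices $R^l$ average to $R$. Each pair $(R^l,B^l)$ satisfies (6) once $\lambda\ge4\kappa d(K+2)/\delta$. $\square$

### 5.2. Necessity of the Logarithm

**Proof of Theorem 3(ii).** By appending uncorrelated coordinates, it suffices to treat $d=2r^2$ for large integers $r$. Put $n=\lfloor\frac12\log r\rfloor$.

We first find unit vectors $v_1,\dots,v_r\in\mathbb R^n$ such that every unit vector $x$ satisfies
$$\frac1{2n}\le\frac1r\sum_j\langle v_j,x\rangle^2\le\frac2n,\qquad\frac1r\sum_j\langle v_j,x\rangle^4\le\frac4{n^2},\qquad\max_j\langle v_j,x\rangle\ge\frac12.\tag{7}$$

Draw the $v_j$ independently and uniformly. The two averages in (7) have means $1/n$ and $3/(n(n+2))$. For $p=2,4$, the tensor $r^{-1}\sum_jv_j^{\otimes p}$ has mean squared Euclidean distance at most $1/r$ from its expectation. With probability at least $1-8n^4/r$, both distances are at most $1/(2n^2)$. This gives the first two conditions for all $x$ at once.

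For the third condition, cover the sphere by at most $5^n$ caps of Euclidean radius $1/2$. Each cap has probability at least $5^{-n}\ge r^{-0.81}$. With probability tending to one, every cap contains some $v_j$. Every unit vector is then within distance 1 of some $v_j$, as required.

Let $V$ be the $d\times n$ matrix whose rows are the $2r$ vectors $\pm v_j$, each repeated $r$ times. Let $P$ be the orthogonal projection onto the column space of $V$. Let $\Pi$ be the projection that averages within each of the $2r$ groups of repeated rows. Then $\Pi-P$ is also an orthogonal projection.

We need two estimates for $P$. If $y=Vx$ with $|x|=1$, then (7) gives $|y|^2\ge d/(2n)$ and $\sum_iy_i^4\le4d/n^2$. By the Cauchy–Schwarz inequality, any $k$ coordinates carry at most the fraction $4\sqrt{k/d}$ of $|y|^2$. Taking $k=\lfloor d/256\rfloor$, we obtain
$$\|P\|_{(k)}\le1/4.$$

Next let $w\in[-1,1]^d$, and write $Pw=Vx$. By (7), $|Pw|^2\le(2d/n)|x|^2$ and $|x|\le2\|Pw\|_\infty$. The vector $(\Pi-P)w$ is constant on groups of size $r$, so
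$$\|Pw\|_\infty\le\|\Pi w\|_\infty+\|(\Pi-P)w\|_\infty\le1+\frac{|(\Pi-P)w|}{\sqrt r}.$$
Consequently,
$$w^{\mathsf T}Pw\le\frac{16d}{n}\left(1+\frac{w^{\mathsf T}(\Pi-P)w}{r}\right).$$

Now apply Proposition 3 with $M=P$. Since $W\le\gamma\lambda$ and $\sum_sw_sw_s^{\mathsf T}\preceq R$, every $R\in\mathcal T$ satisfies
$$\frac{\langle P,R\rangle}{d}\le\frac{16}{n}\left(\gamma\lambda+\frac{\langle\Pi-P,R\rangle}{r}\right)+\frac14+2\sqrt\gamma+\gamma.\tag{8}$$
Because $\gamma$ is linear in $R$, the right side is concave in $R$. The left side is linear, so (8) holds throughout $\operatorname{conv}\mathcal T$.

Take $R=\delta I+(1-\delta)VV^{\mathsf T}\in\mathcal E(\delta)$. Then $\langle P,R\rangle\ge d/2$ and $\langle\Pi-P,R\rangle\le2r\delta\le r$. Since $V^{\mathsf T}\mathbf 1=0$, we also have $\gamma\le C\delta/d$. If $R\in\operatorname{conv}\mathcal T$ and $d$ is large, then (8) forces $\gamma\lambda\ge cn$. Hence $\lambda\ge c\delta^{-1}d\log d$. $\square$

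## 6. Coverage by Volume (Proof of Theorem 1)

In this section, all means equal $\lambda$ and $n=d+1$. Let $V$ be a $d\times n$ matrix whose rows are independent and uniform on the unit sphere. The Gram matrix $VV^{\mathsf T}$ has density proportional to $(\det R)^{(n-d-1)/2}$ (Muirhead 1982, §5.1). It is therefore uniform on $\mathcal E$.

### 6.1. Typical Matrices and NORTA

Let $\Lambda_k(R)$ denote the sum of the $k$ largest eigenvalues of $R$.

**Proposition 6.** *If $R$ is uniform on $\mathcal E$, $1\le k\le d$, and $t\ge32$, then*
$$\Pr(\Lambda_k(R)>128k)\le e^{-dk/2},\qquad\Pr(\mathbf 1^{\mathsf T}R\mathbf 1>td)\le e^{-dt/16}.$$

**Proof.** Comparing even moments shows that a uniform unit vector $v$ satisfies $\mathrm Ee^{\langle v,x\rangle}\le e^{|x|^2/(2n)}$. Hence $\Pr(\langle V,A\rangle>y)\le e^{-ny^2/2}$ whenever $y>0$ and $A$ has Frobenius norm at most 1.

Now $\sqrt{\Lambda_k(VV^{\mathsf T})}$ is the maximum of $\langle V,YO^{\mathsf T}\rangle$, where $Y$ ranges over the Frobenius unit ball of $\mathbb R^{d\times k}$ and $O$ over the operator unit ball of $\mathbb R^{n\times k}$. Passing to $1/2$-nets of both balls loses at most a factor of 4. The first probability is therefore at most $5^{2nk}e^{-4nk}\le e^{-dk/2}$.

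Similarly, $\sqrt{\mathbf 1^{\mathsf T}R\mathbf 1/d}=\max_{|x|=1}\langle V,\mathbf 1x^{\mathsf T}/\sqrt d\rangle$. A $1/2$-net bounds the second probability by $5^ne^{-nt/8}\le e^{-dt/16}$. $\square$

Taking $k=1$ shows that at least half of $\mathcal E$ consists of matrices $R'$ with $\|R'\|\le128$. Put $\delta=512\kappa/\lambda$, and take $\lambda_0\ge1024\kappa$. For each such $R'$, Proposition 1 gives $\delta I+(1-\delta)R'\in\mathcal G$. Thus
$$\operatorname{vol}\mathcal F\ge\operatorname{vol}\mathcal G\ge\tfrac12(1-\delta)^D\operatorname{vol}\mathcal E\ge\tfrac12e^{-Cd^2/\lambda}\operatorname{vol}\mathcal E.\tag{9}$$
Since $\mathcal F\subseteq\mathcal E$, this proves the assertion about NORTA.

### 6.2. Upper Bound on Coverage

Let $\epsilon\in(0,1/2)$ be a constant to be chosen, and put
$$\theta=\sqrt{\epsilon\log(e/\epsilon)},\qquad k=\lceil\epsilon d\rceil,\qquad t=\frac{\epsilon^4}{C_1}\min\{d,d^2/\lambda\}.$$
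Making the constant in the hypothesis $\lambda_0\le\lambda\le cd^2$ small forces both $d$ and $d^2/\lambda$ to be large. We may thus assume $k\le2\epsilon d$ and $t\ge32$.

Suppose $R\in\mathcal T$ satisfies $\mathbf 1^{\mathsf T}R\mathbf 1\le td$ and $\Lambda_k(R)\le128k$. In Proposition 3 we then have $\gamma\le\epsilon^2\min\{1,d/\lambda\}$, so $W\le k$. The matrix $\sum_sw_sw_s^{\mathsf T}\preceq R$ has rank at most $k$. Its trace is therefore at most $\Lambda_k(R)\le256\epsilon d$. By (3),
$$\langle M,R\rangle\le d\|M\|_{(k)}+259\,\epsilon d\|M\|\tag{10}$$
for every symmetric zero-diagonal $M$. Let $\mathcal K$ be the compact convex set of all $R\in\mathcal E$ that satisfy these inequalities.

Let $g$ be standard normal in $\mathbb R^D$, let $G$ be the corresponding symmetric zero-diagonal matrix, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^D$. Urysohn's inequality (Pisier 1989) states that
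$$\left(\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\mathbb B}\right)^{1/D}\le\frac{\mathrm E\max_{x\in\mathcal K}\langle g,x\rangle}{\mathrm E|g|}.$$
By (10) and Proposition 4, the numerator is at most $C\theta d^{3/2}$.

On the other hand, $\mathcal E$ contains $I+M$ for every symmetric zero-diagonal $M$ with $\|M\|\le1$. Polar integration and Jensen's inequality give
$$\left(\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathbb B}\right)^{1/D}\ge\frac{\mathrm E|g|}{\mathrm E\|G\|}\ge\frac{c\,\mathrm E|g|}{\sqrt d}.$$
Since $\mathrm E|g|\ge cd$, we conclude that $(\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal E)^{1/D}\le C\theta$. Fix $\epsilon$ so that this is at most $1/e$.

Proposition 6 accounts for the remaining matrices in $\mathcal T$:
$$\frac{\operatorname{vol}\mathcal T}{\operatorname{vol}\mathcal E}\le e^{-D}+e^{-dk/2}+e^{-dt/16}\le3e^{-cm}.$$
Together with (9), this gives $\operatorname{vol}\mathcal T/\operatorname{vol}\mathcal F\le6\exp(-cm+Cd^2/\lambda)$. Finally, $d^2/\lambda=m\max\{1/\lambda,1/d\}$ and $m\ge d$. The upper bound follows once $\lambda_0$ and $d$ are large enough.

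### 6.3. A Matching Construction

The remainder $H(B)$ in (5) can have norm of order $d^2$ when $B$ has about $d$ columns. We show that, for random $B$, its off-diagonal entries can be made equal at a cost of only $O(d)$ in each mean. Ordinary common shocks perform this correction.

**Proposition 7.** *Let $L>0$. In each of the following cases, some TREx vector with means at most $L$ has the stated covariances for all $i\ne j$:*

(i) *$Lp_ip_j$, where $p\in[0,1]^d$;*

(ii) *$L/4+M_{ij}$, where $M$ is symmetric with zero diagonal and $\|M\|\le L/8$.*

**Proof.** Let $\mathcal S$ be a random subset of $\{1,\dots,d\}$. For each subset $J$, add a common shock of mean $L\Pr(\mathcal S=J)$ to the coordinates in $J$. The resulting means are at most $L$, and the covariances are $L\Pr(i,j\in\mathcal S)$.

For (i), include each $i$ independently with probability $p_i$.

For (ii), recall that the operator norm is submultiplicative under entrywise products. The matrix $Q_{ij}=\sin(2\pi M_{ij}/L)$ therefore has norm at most $\sinh(\pi/4)<1$. Let $\mathcal S$ be the set of positive coordinates of a centered normal vector with covariance $I+Q$. Then
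$$\Pr(i,j\in\mathcal S)=\frac14+\frac{\arcsin Q_{ij}}{2\pi}=\frac14+\frac{M_{ij}}L.\qquad\square$$

Fix $\lambda'>0$ and take $B=\sqrt{\lambda'}\,V$. The vectors $h_i=(e_{B_{is}})_{s\le n}$ are independent and identically distributed in the Hilbert space $L^2(\Phi)^n$. They satisfy $|h_i|^2\le\kappa n$ and $H_{ij}(B)=\langle h_i,h_j\rangle$. With expectations taken over $V$, put
$$\mu=\mathrm Eh_i,\qquad\zeta_i=h_i-\mu,\qquad\Gamma_{ij}=\langle\zeta_i,\zeta_j\rangle.$$

**Proposition 8.** *There is an absolute constant $C_2$ such that $\Pr(\|\Gamma\|\le C_2d)\ge1/2$ for every $\lambda'>0$.*

**Proof.** Carlen et al. (2004) prove that, for a uniform unit vector $v\in\mathbb R^n$ and nonnegative functions $\varphi_s$,
$$\mathrm E\prod_{s=1}^n\varphi_s(v_s)\le\prod_{s=1}^n\big(\mathrm E\,\varphi_s(v_s)^2\big)^{1/2}.$$
Let $f=(f_s)\in L^2(\Phi)^n$. The variable $\langle f,\zeta_i\rangle$ is a sum over $s$ of centered functions of $V_{is}$. The $s$th function takes values in an interval of length $2\sqrt\kappa\,|f_s|$. The displayed inequality and Hoeffding's lemma give
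$$\mathrm E\exp\langle f,\zeta_i\rangle\le\exp(\kappa|f|^2).\tag{11}$$

We now use the standard decoupling argument (Vershynin 2018). Let $J$ be a uniformly random subset of $\{1,\dots,d\}$. The off-diagonal part of $\Gamma$ is four times the average over $J$ of the block $\Gamma_{J,J^c}$, extended by zeros. Since $\Gamma_{ii}\le4\kappa n$,
$$\|\Gamma\|\le4\kappa n+4\,\mathrm E_J\|\Gamma_{J,J^c}\|.$$

Fix $J$, and condition on the $\zeta_j$ with $j\notin J$. For unit vectors $x$ and $y$,
$$x^{\mathsf T}\Gamma_{J,J^c}\,y=\sum_{i\in J}x_i\langle\zeta_i,f\rangle,\qquad f=\sum_{j\notin J}y_j\zeta_j,\qquad|f|^2\le\|\Gamma_{J^c,J^c}\|.$$
By (11), the conditional moment generating function of this sum at $t$ is at most $\exp(\kappa t^2\|\Gamma_{J^c,J^c}\|)$. Taking $1/4$-nets for $x$ and $y$ gives at most $9^d$ pairs and loses at most a factor of 2. The conditional expectation of $\|\Gamma_{J,J^c}\|$ is thus at most $C\sqrt{d\,\|\Gamma_{J^c,J^c}\|}$. It follows that
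$$\mathrm E\|\Gamma\|\le4\kappa n+C\sqrt{d\,\mathrm E\|\Gamma\|}.$$
Hence $\mathrm E\|\Gamma\|\le Cd$, and Markov's inequality completes the proof. $\square$

**Proof of the lower bound in Theorem 1.** Put $L_1=8\kappa n$, $L_2=12C_2d$, and $\ell=\kappa n+L_1+L_2$. Then $d\le\ell\le Cd$.

*Case $\lambda\ge2\ell$.* Take $\lambda'=\lambda-\ell$, and fix any $V$ for which $\|\Gamma\|\le C_2d$. Put $u_i=\langle\mu,\zeta_i\rangle$. Then
$$H_{ij}(B)=|\mu|^2+u_i+u_j+\Gamma_{ij},\qquad|u_i|\le2\kappa n,\qquad|u|^2\le\kappa n\|\Gamma\|.$$

We add two independent TREx vectors to $X(B)$. The first comes from Proposition 7(i), with $L=L_1$ and $p_i=1/2-2u_i/L_1\in[0,1]$. Its covariances are
$$L_1/4-u_i-u_j+4u_iu_j/L_1.$$

For the second, let $\Gamma'=\Gamma+4uu^{\mathsf T}/L_1$. This matrix is positive semidefinite and has norm at most $\frac32\|\Gamma\|\le L_2/8$. Its off-diagonal part is the difference of two positive semidefinite matrices of norm at most $L_2/8$, so it obeys the same bound. Proposition 7(ii), with $L=L_2$, therefore supplies the covariances $L_2/4-\Gamma'_{ij}$.

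The sum of the three vectors has means at most $\lambda'+\ell=\lambda$. For $i\ne j$, its covariances are
$$\lambda'(VV^{\mathsf T})_{ij}+|\mu|^2+(L_1+L_2)/4.$$
The last two terms do not depend on $V$. After topping up, Proposition 8 shows that $\mathcal T$ contains a translate of at least half of $\mathcal E$, scaled by $\lambda'/\lambda$. In this case $m=d^3/\lambda$, so
$$\frac{\operatorname{vol}\mathcal T}{\operatorname{vol}\mathcal E}\ge\tfrac12(1-\ell/\lambda)^D\ge\tfrac12e^{-Cm}.$$

*Case $\lambda<2\ell$.* For each $R'\in\mathcal E$ with $\|R'\|\le128$, apply Proposition 7(ii) with $L=\lambda$ and $M=\lambda(R'-I)/1024$, and top up. This gives $\operatorname{vol}\mathcal T\ge\frac12\,1024^{-D}\operatorname{vol}\mathcal E$. In this case $m\ge cd^2$, so the ratio is again at least $\frac12e^{-Cm}$.

Finally, $\mathcal F\subseteq\mathcal E$. In the range of the theorem $m\ge1$, so the factor $1/2$ can be absorbed into $C$. $\square$

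## 7. Summary and Concluding Remarks

The complete coverage of TREx in two dimensions does not persist in high dimensions, however the shocks are chosen. Attaining all correlation matrices with a fixed eigenvalue margin requires means of order $d^2$, or of order $d\log d$ if the parameters are randomized. Algorithm 1 and mixtures of it achieve these orders, while order $d$ suffices for NORTA. Our lower bounds concern equal means and large $d$. We have not optimized the constants, so the results do not identify the dimension at which the loss begins to matter in practice.

Two questions remain open.

(i) What is the coverage beyond the range of Theorem 1? The bound $\operatorname{vol}\mathcal T/\operatorname{vol}\mathcal F\ge\frac12e^{-Cm}$ of §6.3 holds for every $\lambda$, so coverage is bounded away from zero when $\lambda\ge d^3$. It is exponentially small when $\lambda_0\le\lambda\le cd^2$. We have not located the transition between these ranges.

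(ii) Do the same orders hold for other additive families, such as the negative binomial with a fixed success probability? Our arguments rely on closure under independent sums and on Proposition 2. An analogue of that proposition would be the main step.
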